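# Covering Number: The Price of Inadmissible Heuristics in Continuous-state POMDP Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Liu stated that the value of a continuous-state POMDP can be approximated in time O(C² log(1/ε)), where C is the covering number of the space reachable under an inadmissible heuristic. We disprove this for planners that access the model by expanding beliefs, and we determine the correct number of expansions. Fix the discount γ and the number p ≥ 2 of observations, and let κ = log p / log(p/γ). If the planner is told C, C is at least of order log³(1/ε), and the number of actions is unrestricted, then the worst case is C·ε^(−κ+o(1)). The lower bound holds for an exact state-space partitioning and an arbitrarily small inadmissibility, even if the heuristic is admissible along every optimal policy. For such heuristics, C² expansions do suffice when C counts distinct beliefs, and this is nearly optimal for small ε and many actions.

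**Keywords**

POMDP; Covering Number; Inadmissible Heuristics; Lower Bounds

## 1. INTRODUCTION

Covering numbers help to explain why point-based POMDP solvers succeed. Hsu et al. [5] bounded the cost of planning by a polynomial in the covering number of the reachable beliefs. Zhang et al. [12] replaced these beliefs by the smaller set that survives pruning by admissible heuristics. The space reachable under inadmissible heuristics was introduced for discrete POMDPs in [11]. Zhang and Liu [13] carried it to continuous states, comparing beliefs by their masses on the cells of a partitioning. Their Theorem 1 states a running time of O(hC²), where h is the effective horizon, and charges inadmissibility only to the error. However, a planner can no longer tell whether it is inside this search space, because the space is defined through the unknown optimal value.

We determine what this difficulty costs. Theorem 1 gives POMDPs with two actions on which the stated bound is O(h⁵), although exponentially many expansions in h are necessary. Theorem 2 gives a planner whose expansion count is linear in a known bound C. For fixed γ and p and unrestricted actions, it matches Theorem 1 up to a factor ε^(−o(1)). Theorem 3 identifies a setting in which a quadratic count is correct. Theorem 4 shows that the exponent κ is also optimal for explicitly given finite POMDPs, under the randomized Strong Exponential Time Hypothesis (SETH).

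Several ingredients are borrowed. Our planner is a form of real-time dynamic programming [1], analyzed by counting decreases in value as in [8]. It weights nodes by discounted probability, as in [3, 7], and thins them by the Monte Carlo device of Russian roulette. Admissibility along one optimal solution was studied for deterministic search in [6]. Theorem 1 uses reservoir sampling [10]. Theorem 3 adapts the classical bound on decision-tree depth by a product of certificate sizes [2].

## 2. DEFINITIONS

A POMDP has a state space S, a finite action set A, p ≥ 2 observations, rewards in [−1,1], a discount γ ∈ (0,1), and an initial belief b₀. Put H = 1/(1−γ). We write $b^{a,z}$ for the belief after action a and observation z. The optimal value is $V^*(b)=\sup_{\alpha\in\Gamma^*}\int\alpha(s)b(s)\,ds$. Each α is the value function of a policy, so |α| ≤ H.

**Definition 1** ([13]). *A μ-partitioning divides S into k cells, on each of which every α ∈ Γ\* varies by at most μ. The distance d(b,b′) is the ℓₙ-distance between the vectors of cell masses of b and b′.*

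Let ρₙ be 1 for n = 1, √k for 1 < n ≤ 2, and k for n > 2. For 0 < ε ≤ 1 we keep the parameters of [13]:

$$h=\Big\lceil\log_\gamma\frac{\epsilon}{3H}\Big\rceil,\qquad \delta=\frac{\epsilon}{3\gamma\rho_nH^2},\qquad \mu\le\frac{\epsilon}{6\gamma H}.$$

We also put

$$\lambda=\frac{\epsilon}{2\gamma H},\qquad \kappa=\frac{\log p}{\log(p/\gamma)},\qquad\text{so that}\quad p(\gamma/p)^\kappa=1.$$

Two heuristics f and y are given, with $f\le V^*$ and $y\ge V^*-\zeta$ on reachable beliefs. Let

$$Q_y(b,a)=R(b,a)+\gamma\sum_z\Pr(z|b,a)\,y(b^{a,z}).$$

The definition of ζ in [13] prints $V^*(b_0)$ where we read $V^*(b)$. Our lower bounds hold under both readings. We call y *policy-admissible* if, for some optimal policy, $y\ge V^*$ at every belief that the policy reaches from b₀.

**Definition 2** ([13]). *An action a* passes *at a node b of the belief tree if $Q_y(b,a)\ge V^*(b)$. A node at depth t ≥ 1 passes the* gap test *if $y(b)-f(b)>\epsilon\gamma^{-t}$. The search space $\mathcal R$ contains the root. It also contains each node that passes the gap test and is reached from a node of $\mathcal R$ by a passing action.*

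Unless stated otherwise, the integer C bounds the number of balls of radius δ/2 needed to cover $\mathcal R$. Our lower bounds take f ≡ −H and never rely on the gap test.

Call a node *terminal* if it has depth h or fails the gap test. Since $2H\le\epsilon\gamma^{-h}$, a terminal node at depth t satisfies

$$\min\{H,y(b)\}\le V^*(b)+\epsilon\gamma^{-t}.\tag{1}$$

**Definition 3.** *A planner is given γ, ε, C, b₀ and the partitioning. It may evaluate cell masses and heuristics freely. It learns the model by* expanding *a belief b that it has generated, which reveals R(b,a), Pr(z|b,a) and $b^{a,z}$ for all a and z. It* succeeds *if, with probability at least 2/3, its output is within 2ε + γζ of $V^*(b_0)$.*

This is the error allowed in Theorem 1 of [13]. Expansion counts are worst-case counts.

## 3. COMPLEXITY RESULTS

We begin with two elementary lemmas. The first is Lemma 1 of [13] with a slightly better constant.

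**Lemma 1.** *If d(b,b′) ≤ δ, then $|V^*(b)-V^*(b')|\le\lambda$.*

*Proof.* Replace α on each cell by the midpoint of its range there. This changes its integral against any belief by at most μ/2. Hence $|\int\alpha b-\int\alpha b'|\le H\rho_n\delta+\mu\le\lambda$. Take the supremum over α. ∎

**Lemma 2.** *Suppose that several disjoint sets of N locations each contain one mark, placed uniformly and independently. Then E adaptive probes find at most 4E/N marks in expectation.*

*Proof.* At most 2E/N sets receive more than N/2 probes, and each holds one mark. A probe into a set probed at most N/2 times before finds a new mark with conditional probability at most 2/N. ∎

A single hidden penalty is therefore expensive to find. The harder task is to force a planner to look for it while the optimal policies stay inside a small search space. We do this with a combination lock whose exponentially many histories occupy few cells.

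**Theorem 1.** *Let q ≥ 2 and r ≥ 1 be integers, and put*

$$N=p^r,\qquad m=1+\lceil\log_qN\rceil,\qquad g=\gamma^{m+r+2}/N.$$

*Let 0 < ζ ≤ ε ≤ g/(6m). There is a family of POMDPs on S = [0,1), with q actions, p observations, a common 0-partitioning and common heuristics, with the following properties.*

1. *Everywhere $y\ge V^*-\zeta$. At each belief reachable by optimal actions, $y\ge V^*$ and every nonoptimal action loses at least 6ε.*
2. *At every radius, including zero, and for every n, the covering number of $\mathcal R$ is at most qm(m+pr+2).*
3. *A planner that succeeds on the whole family needs at least qN/15 expansions.*

*Proof.* We describe a finite graph and assign each vertex an interval of S. On entering a vertex, the state is drawn uniformly from its interval. The history will determine the vertex, so every reachable belief is uniform on one interval. Unspecified rewards are zero and unspecified observations are 1.

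*Construction.* The *plain* instance has an absorbing vertex ⊥ and three parts.

- **Start.** Action 1 leads to the lock vertex (∅,0). Every other action earns −g/2 and leads to ⊥.
- **Lock.** A vertex (u,i) holds an action word u of length t ≤ m and a position 1 ≤ i ≤ t, with i = 0 for the empty word. If t < m, action a leads to (ua,t+1) with probability 1/(t+1), emitting observation 1. Otherwise it leads to (ua,i), emitting observation 2. If t = m, the vertex is an *exit*, and every action leads to the root of the tree $\mathcal T_{i,u_i}$.
- **Trees.** For each i ≤ m and a ≤ q, the tree $\mathcal T_{i,a}$ is p-ary of depth r. Every action moves to a uniformly random child, whose index is observed. Leaves lead to ⊥. One leaf in each tree, its *mine*, has reward −1.

Whatever the actions, the final position equals i with probability $\frac1i\prod_{j=i+1}^m\frac{j-1}j=\frac1m$.

For a word x of length m, the *keyed* instance makes two changes. The mines of the trees $\mathcal T_{i,x_i}$ are removed, and the exits (x,i) lead directly to ⊥. The family contains the plain and keyed instances for all placements of the mines.

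Let y(b) be −ζ times the mass of b on the trees. Lock vertices with the same triple (|u|, i, uᵢ) form one cell. Every other vertex, including (∅,0), is its own cell. Order the intervals so that each cell is an interval. The cell masses of reachable beliefs are 0 or 1, so they meet the constant-time integration condition of [13].

*The partitioning is exact.* Run any policy from two states in one lock cell, using the same random choices. The runs have the same observations and actions, and they share a cell until the exit. They then enter the same vertex, unless exactly one has word x. In that case one enters ⊥ and the other enters the mine-free tree $\mathcal T_{i,x_i}$, and both earn zero. Thus every α-function is constant on every cell.

*Property 1.* Rewards are nonpositive, so $V^*\le0$ and $y\ge V^*-\zeta$. In the plain instance, entering the lock is worth −g. The optimal actions therefore go directly to ⊥, and $V^*(b_0)=-g/2$.

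In the keyed instance, entering the lock and spelling x earns zero, so $V^*(b_0)=0$. Suppose that a letter a ≠ xᵢ is played at position i. With probability 1/m the run then enters $\mathcal T_{i,a}$, which has a mine. The loss is at least g/m ≥ 6ε.

In both instances a wrong choice at the start loses g/2 ≥ 6ε. Optimal play never enters a tree, so $y=0\ge V^*$ along it.

*Property 2.* An inner tree vertex with no mine below it has $V^*=0$, whereas all its actions have $Q_y=-\gamma\zeta$. No action passes there. Hence $\mathcal R$ contains at most 1+pr vertices of each tree, namely the root and the children of the mine's r proper ancestors. The number of cells that $\mathcal R$ meets is at most

$$3+qm(m+1)/2+qm(1+pr)\le qm(m+pr+2).$$

Reachable beliefs in the same cell are at distance zero.

*Property 3.* We may even let the planner expand any vertex at any time. Choose the mines and x uniformly and independently. Run a planner with budget E on the plain and keyed instances, using the same coins. The runs agree unless the plain run expands a removed mine or an exit with word x.

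The plain run is independent of x. Each mine is removed with probability 1/q, and each exit has word x with probability $q^{-m}$. By Lemma 2, the runs differ with probability at most

$$\frac{4E}{qN}+\frac{E}{q^m}\le\frac{5E}{qN}.$$

The two values differ by g/2, while 2ε + γζ < g/4. Success on both instances forces the runs to differ with probability at least 1/3. Thus E ≥ qN/15. ∎

**Corollary 1.** *Fix γ and p, let ε → 0, and take any 0 < ζ ≤ ε. The following hold for policy-admissible heuristics and μ = 0.*

1. *For each fixed number q ≥ 2 of actions, there is a sequence of accuracies with C = O(h²) along which $\epsilon^{-\kappa_q+o(1)}$ expansions are needed. Here $1/\kappa_q=1/\kappa+\log_q(1/\gamma)$.*
2. *If the number of actions is unrestricted, then $C\epsilon^{-\kappa+o(1)}$ expansions are needed, uniformly for C ≥ h³.*

*Proof.* Note that h = Θ(log(1/ε)). For the first part, take ε = g/(6m) and let r grow. Then m and r are Θ(h), and $\epsilon=N^{-1/\kappa_q+o(1)}$.

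For the second part, put $q=\lfloor C/h^2\rfloor\ge h$ and $\bar m=1+\lceil h\log_hp\rceil=o(h)$. Let r be the largest integer with $6\bar m\epsilon\le\gamma^{\bar m+2}(\gamma/p)^r$. Then r ≤ h, $m\le\bar m$ and $N=\epsilon^{-\kappa+o(1)}$. Since m(m+pr+2) = o(h²), the covering number is at most C for small ε. Theorem 1 gives the bound. ∎

With q = 2, the first part requires $2^{\Omega(h)}$ expansions where [13] allows O(h⁵) time. The second part is tight, as the next theorem shows without assuming policy-admissibility.

**Theorem 2.** *Under the assumptions of Section 2, a randomized planner succeeds with*

$$O\big(C\,(H/\epsilon)^\kappa\,h^3\log(32H/\epsilon)\big)$$

*expansions. The implied constant is absolute.*

*Proof. The planner.* Keep an initially empty table Dₜ of belief–number pairs for each depth t ≤ h. Let Uₜ(b) be the minimum of H, y(b), and the numbers stored in Dₜ with beliefs within distance δ of b. To *visit* a node b at depth t < h, expand it, compute

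$$B(b)=\max_a\Big\{R(b,a)+\gamma\sum_z\Pr(z|b,a)\,U_{t+1}(b^{a,z})\Big\},$$

and store (b,B(b)) in Dₜ. The maximizing action is *greedy*, with ties broken in a fixed way.

Each round makes its visits in order of increasing depth. Its greedy actions are therefore determined by the tables at the start of the round. They define a policy tree $\mathcal G$ of depth h.

The *weight* w(b) of a node at depth t in $\mathcal G$ is γᵗ times the probability of reaching it. Put τ = ε/(32H). Call b *heavy* if w(b) ≥ τ, and *light* otherwise. A round visits the following nodes of depth less than h.

- Every heavy node is visited.
- Each light child c of a heavy node independently starts a rollout with probability w(c)/τ. A rollout visits its current node and stops with probability 1−γ. Otherwise it continues to a child in $\mathcal G$, drawn with the observation probabilities.

Let J = hC⌈2h ln(1/τ)⌉. Run 20J rounds and output the smallest number B(b₀) obtained.

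*Cost.* A node b of $\mathcal G$ is visited with probability at most $\min\{1,w(b)/\tau\}\le(w(b)/\tau)^\kappa$. By concavity,

$$\sum_z\big(\gamma\Pr(z|b,a)\big)^\kappa\le p(\gamma/p)^\kappa=1.$$

So the numbers $w(b)^\kappa$ sum to at most 1 at each depth, and a round costs at most $h\tau^{-\kappa}$ expansions in expectation. Abort if the total would exceed $200Jh\tau^{-\kappa}$. This has probability at most 1/10 and gives the stated bound. Below we analyze the run without aborts.

*The output is not too small.* We claim that $B(b)\ge V^*(b)-\gamma\zeta-\epsilon/2$ at every visit. If this holds for earlier visits, Lemma 1 gives $U_{t+1}\ge V^*-\zeta-\epsilon/2-\lambda$ on the children of b. The claim follows from the Bellman equation and the identity γ(ε/2+λ) = ε/2.

*A potential.* At each depth t < h, divide the nodes of $\mathcal R$ into at most C classes of diameter at most δ. Put $\sigma_t=\epsilon\gamma^{-t}+\epsilon/2$, so that $\sigma_t=\gamma(\sigma_{t+1}+\lambda)$. The *excess* of a visit at depth t is $\max\{0,B(b)-V^*(b)-\sigma_t\}$.

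The *potential* of a class is the minimum of 2H and the excesses of all visits so far to its members. It never increases. Let φ(b) be the potential of the class of b at the start of the current round, and let φ(b) = 0 for nodes in no class. With a the greedy action at b, put

$$\psi(b)=\gamma\sum_z\Pr(z|b,a)\,\phi(b^{a,z}).$$

We claim that

$$\text{a visit to }b\in\mathcal R\text{ has excess at most }\psi(b).\tag{2}$$

Suppose the excess is positive. Then $Q_y(b,a)\ge B(b)>V^*(b)$, so a passes. Each child c under a is thus terminal or belongs to a class. In either case

$$U_{t+1}(c)-V^*(c)\le\sigma_{t+1}+\lambda+\phi(c).$$

For terminal c this follows from (1), and for φ(c) = 2H it is trivial. Otherwise, apply Lemma 1 to the stored visit that attains φ(c). Averaging over z and using $V^*(b)\ge Q^*(b,a)$ proves (2).

*Progress.* Call a node b of $\mathcal G$ *useful* if φ(b) > ε/16 and $\psi(b)<(1-\frac1{2h})\phi(b)$. By (2), a round that visits a useful node multiplies the potential of its class by at most $1-\frac1{2h}$. Each class can be reduced in this way at most ⌈2h ln(1/τ)⌉ times. So at most J rounds visit a useful node.

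Suppose that φ(b₀) > ε/4. Cut each branch of $\mathcal G$ at its first node that is useful or has φ ≤ ε/16. Every branch is cut by depth h. Above the cut we have $\psi\ge(1-\frac1{2h})\phi$, and hence

$$\sum_{b\text{ in the cut}}w(b)\phi(b)\ge\Big(1-\frac1{2h}\Big)^h\phi(b_0)>\frac\epsilon8.$$

The cut has total weight at most 1, so its nodes that are not useful contribute at most ε/16. Since φ ≤ 2H, the set X of its useful nodes has total weight greater than τ.

If X contains a heavy node, the round visits X. Otherwise the rollouts hit X independently of one another. No path contains two nodes of X, so their hitting probabilities sum to w(X)/τ > 1. The round therefore visits X with probability at least 1−1/e > 1/2.

It follows that, in expectation, at most 2J rounds begin with φ(b₀) > ε/4. With probability at least 9/10, the root's potential is at most ε/4 after 20J rounds. The output is then at most $V^*(b_0)+\sigma_0+\epsilon/4=V^*(b_0)+7\epsilon/4$. Allowing for aborts, the planner succeeds with probability at least 4/5. ∎

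The lock in Theorem 1 relies on different beliefs being at distance zero. If beliefs are counted separately, policy-admissibility restores a quadratic bound.

**Theorem 3.** *Suppose that y is policy-admissible, that $\mathcal R$ contains at most C distinct beliefs, and that beliefs can be tested for equality.*

1. *A deterministic planner finds $V^*(b_0)$ within ε using at most C² expansions. Its other computation is not claimed to be efficient.*
2. *Fix γ and p. For C ≥ 8p and 0 < ζ ≤ ε ≤ γ²/(12p), success requires $\Omega\big(C\min\{C,\epsilon^{-\kappa}\}/\log C\big)$ expansions on finite POMDPs with at most C actions.*

*Proof. Part 1.* A *plan* is a finite policy tree rooted at b₀ whose inner nodes are nonterminal and carry expanded beliefs. Each leaf is either terminal or *open*, meaning nonterminal with an unexpanded belief. Put W(b) = min{H,y(b)} at the leaves. At an inner node with action a, put

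$$W(b)=\min\Big\{y(b),\;R(b,a)+\gamma\sum_z\Pr(z|b,a)\,W(b^{a,z})\Big\}.$$

The *score* of the plan is W(b₀). A plan is *small* if its open leaves carry at most C distinct beliefs.

In each of C+1 rounds, choose a small plan of maximum score. Except in the last round, expand the beliefs at its open leaves. Output the smallest score found.

Take an optimal policy along which y is admissible, and cut it at its first terminal or unexpanded nodes. Its actions pass, so its open leaves lie in $\mathcal R$ and it is a small plan. By induction it has $W\ge V^*$. Every chosen score is therefore at least $V^*(b_0)$.

Suppose a chosen score exceeds $V^*(b_0)+\epsilon$. Walk down the plan, maintaining $W(b)>V^*(b)+\epsilon\gamma^{-t}$. At an inner node, $Q_y(b,a)\ge W(b)>V^*(b)$, so the action passes. Since $V^*(b)\ge Q^*(b,a)$, some child maintains the inequality. By (1) that child is nonterminal, and so it lies in $\mathcal R$.

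The walk ends at an open leaf in $\mathcal R$. This cannot happen in all C+1 rounds, because it would exhibit C+1 distinct beliefs of $\mathcal R$.

*Part 2.* Let r ≥ 1 be the largest integer with $p^r\le C/8$ and $12\epsilon\le\gamma(\gamma/p)^r$. Put

$$N=p^r,\qquad M=\lfloor C/(2+2pr)\rfloor,\qquad g=\gamma^{r+1}/N,\qquad\theta=\gamma^{r+1}\zeta/2.$$

Use max{M+1,p} actions and y ≡ 0. At the start, M actions lead to M separate trees with mines, as in Theorem 1. The other actions earn −g/2 and lead to ⊥.

Each tree also has a *vault*. This is a p-ary tree of depth r in which the action, modulo p, chooses the child. One vault leaf holds a prize of reward ζ, and all vault leaves lead to ⊥. At a tree leaf other than the mine, action 1 now earns −θ and enters the vault. Such a leaf has value θ > 0.

In this instance, entering a tree is worth at most −g+ζ < −g/2, so $V^*(b_0)=-g/2$. In a second instance, remove both the mine and the prize from one tree. Its vertices then have value zero, and $V^*(b_0)=0$. In both instances $V^*\le\zeta$, and y is policy-admissible.

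An action entering a vault never passes, since its $Q_y$ is −θ. In an unmodified tree, no action passes at an inner vertex without a mine below it, since $V^*>0=Q_y$ there. Hence $\mathcal R$ has at most 2+M(1+pr)+2N ≤ C beliefs.

Choose the mines, the prizes and the modified tree uniformly and independently. By Lemma 2, runs with budget E on the two instances differ with probability at most 4E/(MN). As before, success requires E ≥ MN/12. Finally, $N=\Theta(\min\{C,\epsilon^{-\kappa}\})$ and M = Ω(C/log C). ∎

The partitioning in Theorem 1 has many cells, and the planner cannot inspect the whole model. For general inadmissible heuristics, standard complexity assumptions remove both limitations.

**Theorem 4.** *Fix p and a rational γ. Consider finite POMDPs given by rational tables, with singleton cells, f ≡ −H and y ≡ −ζ. Let L be the input length, with ε and ζ in binary, and suppose that $\mathcal R$ has at most L distinct beliefs. Then:*

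1. *A randomized algorithm succeeds in time $L^{O(1)}\epsilon^{-\kappa}$.*
2. *Success in time $L^{O(1)}$ would imply NP = RP.*
3. *Success in time $L^{O(1)}\epsilon^{-\kappa+\beta}$, for a constant 0 < β < κ, would refute randomized SETH. That is, for some c > 0 and every j, j-SAT on v variables would have a randomized algorithm with time $O(2^{(1-c)v})$.*

*Proof.* For part 1, use Theorem 2 with C = L and classes consisting of equal beliefs. Restrict table look-ups to equal beliefs and use a dictionary. To keep numbers short, round table entries by at most λ/2. This replaces λ by 3λ/2 and ε/2 by 3ε/4 in that proof, so the error remains within 2ε + γζ.

For the other parts we use two known results about formulas promised to have at most one satisfying assignment. A randomized polynomial-time algorithm for such 3-CNF formulas implies NP = RP [9]. The optimal randomized time exponents for j-SAT with and without the promise have the same limit as j → ∞ [4].

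Take a j-CNF formula satisfying the promise, and fix a block length ν. Encode its variables in blocks of ν symbols from {1,…,p}, with ⌊ν log₂p⌋ variables per block and possibly fewer in the last. The total length r satisfies $p^r\le p^\nu2^{(1+1/\nu)v}$.

List as *forbidden patterns* the unused codes of each block and, for each clause, the fillings of its at most j blocks that violate it. The number M of patterns is polynomial in the formula size. The words that match no pattern correspond bijectively to the satisfying assignments.

The POMDP draws a hidden pattern i uniformly. For r steps it emits independent uniform symbols and pays nothing. Its state records i, the step, the last symbol, and whether the symbols so far agree with pattern i. The next action a ∈ {1,…,M} earns 1−1/M if a = i and the word matches pattern i, and earns −1/M otherwise. The process then moves to ⊥.

The posterior of i stays uniform. A complete word thus has value 0 if it matches some pattern, and −1/M otherwise. Put $g=(\gamma/p)^r/M$ and ε = ζ = g/6. Then $V^*(b_0)$ is −g if the formula is satisfiable and 0 if it is not. Since 2ε + γζ < g/2, a successful algorithm decides which case holds.

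Reachable values are nonpositive, so $y\ge V^*-\zeta$. No action passes at an incomplete word that is not a prefix of a solution. Hence $\mathcal R$ has at most pr+2 ≤ L beliefs. This proves part 2.

For part 3, note that $\epsilon^{-\kappa}=(6M)^\kappa p^r$. The assumed running time is at most a polynomial times $2^{(1+1/\nu)(1-\beta/\kappa)v}$. Choose ν, independently of j, so that the coefficient of v is less than 1. ∎

For fixed γ and p, these results give three conclusions about the bound in [13]: (1) the number of expansions can be made linear in C, and no smaller power works for unrestricted actions; (2) an arbitrarily small inadmissibility forces a factor $\epsilon^{-\kappa+o(1)}$; and (3) admissibility along the optimal policies caps that factor at C when beliefs are counted separately, but not when they are compared through a partitioning.

The second conclusion marks a discontinuity at ζ = 0, where the packing argument of [5, 12] uses only hC expansions. In that argument, each node is bounded by the minimum of H, y, and B(b′)+λ over solved nodes b′ of the same depth within distance δ. To solve b, expand it. While its greedy action has a nonterminal child with no such b′, solve that child, and then record the backup B(b). All bounds dominate $V^*$, so only nodes of $\mathcal R$ are expanded. Those at one depth are more than δ apart, so there are at most C of them. Induction using (1) and Lemma 1 gives $0\le B(b)-V^*(b)\le\epsilon\gamma^{-t}+\epsilon$.

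We end with the two restrictions in Theorem 2: the planner is told C, and it returns a value rather than an action. Neither can be dropped. Take a binary tree of depth r in which actions choose the child. Make its leaves absorbing with reward −1 per step, except for one uniformly chosen leaf with reward 0. With y ≡ −ζ for any 0 < ζ ≤ ε, no action passes at the root, so the covering number is 1.

Let r be maximal with $\gamma^rH\ge6\epsilon$, so that r = h−O(1) for fixed γ. The first E expansions distinguish this instance from the one with no free leaf with probability at most $E/2^r$. A planner that is not told C and must succeed on both therefore needs $2^r/3$ expansions, even on the instances with covering number 1. Likewise, choosing the right first action with probability 2/3 takes $2^r/6$ expansions, and the wrong action loses at least 6ε. Thus a small covering number alone does not make a near-optimal policy cheap to compute.
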